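\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\detlb}{detlb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}
\title{How Far Spatial Congestion Games\\ Can Be from Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a spatial congestion game each user picks one channel, and its payoff is a non-increasing, user- and channel-specific function of the number of its neighbors on that channel. With three or more channels a pure Nash equilibrium may not exist. We ask by how much it can fail. A profile is \emph{$k$-stable} if no user would gain by moving when every other channel is charged $k$ extra interferers. Consider any interference graph $H$ whose vertices are sites, with no limit on the number of users per site or on the number of channels. We show that the margin $k$ needed on $H$ lies between $\delta-1$ and $O(\delta\log^{3/2}(\Delta(H)+2))$. Here $\Delta(H)$ is the maximum degree, and $\delta$ is the largest value of $|\det B_S|^{1/|S|}$ over the principal submatrices of the closed-neighborhood matrix $B$. If each user has at most $\Delta$ interferers, the worst-case margin is $\Theta(\sqrt\Delta)$, already with three channels and user-independent payoffs. For planar unit disk layouts with at most $\Delta$ sites in range of a site, it is $\Delta^{1/4}$ up to logarithmic factors. Under power-law path loss with equal powers, a constant multiple of the strongest single interference in the network always suffices. The upper bounds concern existence, not the convergence of greedy updates.
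\end{abstract}

\section{Introduction}

In this paper, we study how close selfish users of a shared spectrum can come to an equilibrium. The model is the \emph{spatial congestion game} (SCG) of Ahmad, Tekin, Liu, Southwell and Huang \cite{ATLSH}. Users are the vertices of an interference graph, and each is congested only by the neighbors that choose its channel. The model extends the congestion games of Rosenthal \cite{Ros} and Milchtaich \cite{Mil} to spatial reuse, and the graphical games of \cite{Bilo} to general payoffs.

The basic question is which networks admit a stable channel assignment. A pure Nash equilibrium (NE) exists when there are two channels, when each user regards all channels as identical, or when the graph is a tree or a loop \cite{ATLSH}. It need not exist in general: there is a counter-example with five users and three channels \cite{Tekin}. The same difficulty arises with weighted interference \cite{SHS}.

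Such examples do not tell us how serious the failure is. A radio normally changes channel only when the improvement exceeds some margin. If a margin of one or two interferers always restored stability, non-existence would matter little. We therefore look for the least margin $\kappa(H)$ that a layout $H$ requires. A layout is an interference graph on sites, each of which may hold any number of users. The margin is counted in interferers, so no assumption on the scale or slope of the payoffs is needed.

Our findings, for non-increasing payoffs and one channel per user, are as follows.
\begin{enumerate}
\item For \emph{every} layout $H$, with the number of channels unrestricted,
\begin{equation}\label{eq:main}
\delta(H)-1\le\kappa(H)\le C\,\delta(H)\log^{3/2}(\Delta(H)+2).
\end{equation}
Here $C$ is an absolute constant and $\delta(H)$ is the normalized determinant defined in (\ref{eq:delta}). This is the main result (Theorems \ref{thm:upper} and \ref{thm:lower}).
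\item If every user has at most $\Delta$ interferers, a margin of $114\sqrt\Delta$ suffices. A margin of order $\sqrt\Delta$ can be necessary with three channels, even if all users have the same payoff functions (Theorems \ref{thm:degree} and \ref{thm:three}). With two channels the margin is zero \cite{ATLSH}.
\item For unit ball layouts in $\R^d$, $d\ge2$, with $\Delta(H)\le\Delta$, the worst-case margin is $\Delta^{1/2-1/(2d)}$ up to logarithmic factors (Theorem \ref{thm:disk}).
\item Under power-law path loss with equal powers, the margin is at most a constant times the largest interference between two users. The constant depends only on the dimension and the path-loss exponent (Theorem \ref{thm:pathloss}).
\end{enumerate}

Rounding a fractional equilibrium is an established way to obtain approximate pure equilibria, for instance in anonymous games \cite{DP} and Lipschitz games \cite{AS}. Azrieli and Shmaya \cite{AS} also give a square-root lower bound, using a many-player form of matching pennies. Arieli and Babichenko \cite{AB} relate equilibria on a grid to the Beck--Fiala conjecture. Our upper bounds follow this approach and use the recent solution of the Koml\'os conjecture \cite{GFL,KL}, from which Theorem \ref{thm:degree} follows quickly.

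The main new point is the converse. Matching pennies needs interactions of opposite signs, whereas interference in an SCG is mutual and always harmful. We show that users can nevertheless form a feedback circuit inside any connected layout that is not complete. The circuit turns the determinant obstruction to rounding, due to Lov\'asz, Spencer and Vesztergombi \cite{LSV}, into an obstruction to equilibrium.

Section \ref{sec:review} reviews the tools we need, and Section \ref{sec:form} defines the margin. Sections \ref{sec:exist} and \ref{sec:non} prove the upper and lower bounds. Section \ref{sec:geo} treats geometric models. Section \ref{sec:disc} discusses limitations, and Section \ref{sec:concl} concludes.

\section{A Review of Discrepancy Theory}\label{sec:review}

We write $\tv$ for total variation distance, and $P+v$ for the translate of a measure $P$ by a vector $v$.

\begin{lemma}[Karingula and Lovett \cite{KL}]\label{lem:KL}
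Let $P$ be a compactly supported probability measure on $\R^n$ with mean $\mu$. Suppose that $\tv(P,P+6v_j)\le1/3$ for $j=1,\dots,q$. Then there are signs $\varepsilon_j\in\{\pm1\}$ with $\mu+\sum_j\varepsilon_jv_j\in\conv(\supp P)$.
\end{lemma}

This is stated in \cite{KL} for finite supports. Appendix \ref{app:KL} repeats that proof for general measures. We also use the following known facts, the last two only in Theorem \ref{thm:disk}.

\begin{itemize}
\item[(F1)] Let $\gamma_2(A)$ be the least $\gamma$ such that $A=UV$, where the rows of $U$ have Euclidean norm at most $\gamma$ and the columns of $V$ have Euclidean norm at most $1$. It is the value of a semidefinite program. It equals the maximum of the trace norm $\|\diag(a)A\diag(b)\|_*$ over unit vectors $a,b$ \cite{LSS}.
\item[(F2)] For a centered Gaussian measure $G$, a symmetric slab $L=\{z:|\langle u,z\rangle|\le t\}$ and a finite intersection $L'$ of symmetric slabs, $G(L\cap L')\ge G(L)G(L')$ \cite{Sidak}.
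\item[(F3)] The discrepancy of a matrix $A$ is $\min\|A\varepsilon\|_\infty$ over sign vectors $\varepsilon$, and $\herdisc A$ is its maximum over column submatrices. Let $\detlb A$ be the maximum of $|\det A'|^{1/\ell}$ over all $\ell$ and all $\ell\times\ell$ submatrices $A'$. Then $\detlb A\le2\herdisc A$ \cite{LSV}. For an $m\times n$ matrix with $m,n\ge2$, $\herdisc A=O(\sqrt{\log m\log n})\detlb A$ \cite{JR}.
\item[(F4)] Fix $d\ge2$. A set system on $n$ points with $O(\ell^d)$ traces on every $\ell$ points has discrepancy $O(n^{1/2-1/(2d)})$ \cite{Mat}. Unit balls and half-spaces in $\R^d$ have this property. For half-spaces, some $n$-point sets have discrepancy $\Omega(n^{1/2-1/(2d)})$ \cite{Alex}.
\end{itemize}

\section{Problem Formulation}\label{sec:form}

There are $N$ users and $R$ channels. User $j$ causes interference $w_{ij}\ge0$ to user $i$ when they share a channel, and $w_{ii}=0$. In a profile $\sigma$ each user $i$ picks one channel $\sigma_i$. Put
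\[
n_r^i=\sum_{j:\sigma_j=r}w_{ij}.
\]
On channel $r$, user $i$ receives $g_r^i(n_r^i+1)$, where $g_r^i:[1,\infty)\to\R$ is continuous and non-increasing. Payoffs given only at integers are interpolated linearly. An SCG is the case in which $W=(w_{ij})$ is the adjacency matrix of an undirected graph. For general $W$ we speak of a \emph{weighted game}.

\begin{definition}
A profile $\sigma$ is \emph{$k$-stable} if for every user $i$ and every channel $r\ne\sigma_i$,
\[
g^i_{\sigma_i}(n^i_{\sigma_i}+1)\ \ge\ g^i_r(n^i_r+k+1).
\]
\end{definition}

A $0$-stable profile is a pure NE, and the condition weakens as $k$ grows. If the payoffs are $L$-Lipschitz, no user can gain more than $Lk$ by leaving a $k$-stable profile.

\begin{definition}
A \emph{layout} is a finite graph $H$ whose vertices are called sites. In an SCG \emph{on $H$}, every user is placed at a site, and two distinct users interfere exactly when their sites are equal or adjacent. The \emph{margin} $\kappa(H)$ is the least integer $k\ge0$ such that every SCG on $H$, with any numbers of users and channels, has a $k$-stable profile.
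\end{definition}

Every SCG is a game on its own interference graph, so an upper bound on $\kappa$ applies to every SCG.

Let $B$ be the adjacency matrix of $H$ plus the identity, and let $B_S$ be its principal submatrix on a set $S$ of sites. Define
\begin{equation}\label{eq:delta}
\delta=\delta(H)=\max_{S\ne\emptyset}|\det B_S|^{1/|S|}\ \ge1 .
\end{equation}
We write $\Delta(H)$ for the maximum degree of $H$ and set $D=\Delta(H)+2$.

\section{Existence of Stable Profiles}\label{sec:exist}

We first reduce stability to the construction of a bounded noise distribution that hides the presence of any one user. We then construct this noise from the graph.

\subsection{From Noise to Stability}

\begin{definition}
A \emph{$t$-mask} for a matrix $A$ with $n$ rows is a probability measure $P$ on $[-t,t]^n$, symmetric about the origin, with $\tv(P,P+6A_j)\le1/6$ for every column $A_j$.
\end{definition}

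\begin{lemma}\label{lem:round}
Suppose that $W=A+E$, that $A$ has a $t$-mask, and that every row of $E$ has $\ell_1$ norm at most $e$. Then every weighted game with matrix $W$ has a $2(t+e)$-stable profile.
\end{lemma}

\begin{proof}
Put $\tau=t+e$. A fractional profile is a non-negative $N\times R$ matrix with row sums $1$. By Kakutani's theorem there is a fractional profile $x$ such that $x_{ir}>0$ only if $r$ maximizes $g^i_r((Wx)_{ir}+\tau+1)$.

We round $x$ one binary digit at a time, as in \cite{LSV}. Suppose that its entries are multiples of $2^{-\ell}$, with $\ell\ge1$. Each row contains an even number of odd multiples, and we pair them up. To a pair $(j,r),(j,r')$ associate the $N\times R$ matrix with $A_j$ in column $r$, with $-A_j$ in column $r'$, and with zeros elsewhere.

Take the product of $R$ copies of the mask, one for each column. Translation by six times such a matrix affects two factors, so it moves the product by at most $1/3$ in total variation. Lemma \ref{lem:KL} gives a sign $\varepsilon$ for every pair such that the signed sum of the matrices has entries in $[-t,t]$. For each pair, add $\varepsilon2^{-\ell}$ to $x_{jr}$ and subtract it from $x_{jr'}$. The result is a fractional profile whose entries are multiples of $2^{-\ell+1}$. Zero entries stay zero, and each entry of $Ax$ changes by at most $2^{-\ell}t$.

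Repeating this step gives the $0/1$ matrix $X$ of a profile $\sigma$, supported within the support of $x$, such that all entries of $A(X-x)$ lie in $[-t,t]$. If $x$ is not dyadic, approximate it by dyadic profiles within its support. Some $X$ then occurs infinitely often, and the same conclusion holds.

It follows that $|n^i_r-(Wx)_{ir}|\le\tau$ for all $i$ and $r$. Therefore
\begin{align*}
g^i_{\sigma_i}(n^i_{\sigma_i}+1)&\ge g^i_{\sigma_i}((Wx)_{i\sigma_i}+\tau+1)\\
&\ge g^i_r((Wx)_{ir}+\tau+1)\ge g^i_r(n^i_r+2\tau+1).\qedhere
\end{align*}
\end{proof}

The next lemma gives two masks. The density in (a) is the one used in \cite{SV,GFL}. Part (b) is a local form of the Gaussian estimate used with Banaszczyk's theorem \cite{Ban,MNT}.

\begin{lemma}\label{lem:mask}
Let $A=UV$, where the columns of $V$ have Euclidean norm at most $1$.
\begin{itemize}
\item[(a)] If the rows of $U$ have $\ell_1$ norm at most $a$, then $A$ has a $57a$-mask.
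\item[(b)] If the rows of $U$ have Euclidean norm at most $\gamma$, and every column of $A$ has at most $D$ non-zero entries, then $A$ has a $t$-mask with $t=36\gamma\sqrt{2\ln(48D)}$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases we find a symmetric measure $P$ with $\tv(P,P+6V_j)\le1/6$ for all $j$, and take its image under $U$. Taking an image does not increase total variation distance.

(a) Let $f(z)=\prod_l b^{-1/2}\cos(\pi z_l/2b)$ on the cube $\|z\|_\infty\le b=57$, and $f=0$ outside it. Let $P$ have density $f^2$. The partial derivatives of $f$ are orthogonal in $L^2$ and have norm $\pi/2b$. By Cauchy--Schwarz,
\[
\tv(P,P+u)\le\|f-f(\cdot-u)\|_{L^2}\le\pi\|u\|_2/2b .
\]
This is below $1/6$ when $\|u\|_2\le6$. The image of the cube under $U$ has coordinates in $[-57a,57a]$.

(b) Let $G$ be the centered Gaussian measure with covariance $36^2I$. For each row $u_i$ of $U$, the slab $L_i=\{z:|\langle u_i,z\rangle|\le t\}$ has $G(L_i)\ge1-1/(24D)$. Let $P$ be $G$ conditioned on all the slabs.

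Fix $j$, and let $P'$ be $G$ conditioned only on the slabs with $A_{ij}=0$. These slabs are invariant under translation along $V_j$. Under $P'$ the component along $V_j$ is therefore an independent Gaussian, and
\[
\tv(P',P'+6V_j)\le\frac{6}{36\sqrt{2\pi}}<\frac1{12}.
\]
At most $D$ slabs remain. By (F2), their intersection has $P'$-probability at least $23/24$. Hence $\tv(P,P')\le1/24$, and the triangle inequality completes the proof.
\end{proof}

\subsection{Existence on an Arbitrary Layout}

We now bound $\gamma_2(B)$ by principal minors. A bound by general minors, with a logarithm of the rank, appears in \cite{MNT}. Our bound depends on the degree rather than on the size of the network. For non-negative weights $p_v$ on the sites, let $B^p$ have entries $\sqrt{p_up_v}\,B_{uv}$, and write $p(S)=\sum_{v\in S}p_v$.

\begin{lemma}\label{lem:eig}
Order the eigenvalues of $B^p_S$ so that $|\mu_1|\ge|\mu_2|\ge\cdots$. Then $|\mu_j|\le3\delta\,p(S)/j$.
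\end{lemma}

\begin{proof}
For $t>0$, expansion in principal minors gives
\begin{align*}
\prod_l\sqrt{1+t^2\mu_l^2}&=|\det(I+\mathrm{i}tB^p_S)|\\
&\le\sum_{T\subseteq S}\prod_{v\in T}(t\delta p_v)\le e^{t\delta p(S)}.
\end{align*}
If $\mu_j\ne0$, take $t=1/|\mu_j|$. The left side is then at least $2^{j/2}$, and $2/\ln2<3$.
\end{proof}

\begin{lemma}\label{lem:gamma}
$\gamma_2(B)=O(\delta\log D)$.
\end{lemma}

\begin{proof}
For $a,b$ as in (F1), put $p_v=(a_v^2+b_v^2)/2$. Since $|a_v|,|b_v|\le\sqrt{2p_v}$, it is enough to bound $\|B^p\|_*$ for a probability vector $p$. Sites of weight zero may be discarded.

First let $S$ be a set of $n$ sites whose weights differ by a factor of at most $D^4$. The operator norm of $B_S$ is at most $D$, so $|\mu_j|\le D^5p(S)/n$ for all $j$. Use this bound for $j\le n/D^5$, and Lemma \ref{lem:eig} for the other $j$. We obtain
\begin{equation}\label{eq:block}
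\|B^p_S\|_*\le p(S)\bigl(1+3\delta(1+5\ln D)\bigr).
\end{equation}

Now let $S_l=\{v:D^{-2l-2}<p_v\le D^{-2l}\}$ for $l\ge0$. If $u\in S_{l'}$ and $v\in S_l$ with $l'\ge l+2$, then $\sqrt{p_up_v}\le p_v/D$. The entries of $B^p$ between such classes thus have total sum at most $2$, and they contribute at most $2$ to the trace norm. The rest of $B^p$ is
\[
\sum_{l\ge0}B^p_{S_l\cup S_{l+1}}-\sum_{l\ge1}B^p_{S_l},
\]
with each block padded by zeros. Inequality (\ref{eq:block}) applies to every block, and the blocks have total weight at most $3$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every layout satisfies $\kappa(H)\le C\delta(H)\log^{3/2}(\Delta(H)+2)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:mask}(b) and \ref{lem:gamma}, $B$ has a $t$-mask with $t=O(\delta\log^{3/2}D)$. Given a game on $H$, let $A_{ij}$ be the entry of $B$ at the sites of users $i$ and $j$. Repeating the coordinate of a site once for each of its users gives a $t$-mask for $A$. Since $W=A-I$, Lemma \ref{lem:round} applies with $e=1$.
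\end{proof}

\subsection{Existence on Graphs of Bounded Degree}

\begin{theorem}\label{thm:degree}
Every weighted game has a $114b$-stable profile, where $b=\max_j(\sum_iw_{ij}^2)^{1/2}$. In particular, every SCG of maximum degree $\Delta$ has a $114\sqrt\Delta$-stable profile.
\end{theorem}

\begin{proof}
The case $b=0$ is trivial. Otherwise apply Lemma \ref{lem:mask}(a) with $U=bI$ and $V=W/b$, and then Lemma \ref{lem:round}.
\end{proof}

\section{Non-Existence of Stable Profiles}\label{sec:non}

Fix an integer $k\ge0$ and put $K=k+1$. A \emph{switch} with \emph{home} channel $h$, \emph{refuge} $f\ne h$ and \emph{threshold} $\theta$ is a user with payoffs
\[
g_h(n)=\theta-n,\qquad g_f\equiv0,\qquad g_r\equiv-1\ \text{ for } r\ne h,f.
\]
In a $k$-stable profile a switch is either \emph{at home}, on $h$, or \emph{away}, on $f$. Its payoff does not depend on who else uses its refuge. This is how a symmetric edge can carry influence in one direction only.

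A \emph{group} is a set of identical switches at one site. Its \emph{count} is the number of its members that are away. Its \emph{load} $\lambda$ is the number of users on its home channel at the same or an adjacent site, its own members included. In every $k$-stable profile,
\begin{equation}\label{eq:rules}
\begin{aligned}
\text{some member is at home}&\ \Rightarrow\ \lambda\le\theta,\\
\text{some member is away}&\ \Rightarrow\ \lambda\ge\theta-K.
\end{aligned}
\end{equation}

\begin{example}
Let $o_1o_2o_3$ be an induced path, and let $k=0$. Consider these seven switches on channels $a,\dots,f$.
\begin{center}
\begin{tabular}{|l|ccccccc|}\hline
user&1&2&3&4&5&6&7\\\hline
site&$o_1$&$o_2$&$o_1$&$o_3$&$o_2$&$o_3$&$o_2$\\
home&$a$&$b$&$c$&$c$&$d$&$e$&$a$\\
refuge&$b$&$c$&$d$&$a$&$e$&$a$&$f$\\\hline
\end{tabular}
\end{center}
User 7 has threshold $5/2$ and the others have threshold $3/2$. In an NE, users 2--6 are away exactly when user 1 is away. If user 1 is away, users 4 and 6 drive user 7 away, and user 1 wants to return. If user 1 is at home, so is user 7, and user 1 wants to leave. Hence there is no pure NE. Games on complete graphs always have one \cite{Mil}, so $\kappa(H)=0$ if and only if every component of $H$ is complete.
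\end{example}

\subsection{Non-Existence on an Arbitrary Layout}

We place one group at each site of a set $S$, all with the same home. If every group is split between home and refuge, then (\ref{eq:rules}) forces an integer vector to solve a linear system to within $K$. A large determinant lets us make this impossible. We then add feedback that forces every group to be split.

Call a channel \emph{new} if it is not yet the home or refuge of any group.

\begin{lemma}[Copying]\label{lem:copy}
Let the layout be connected, with $s$ sites and an induced path $o_1o_2o_3$. Let $G$ be a group of size $M$ whose refuge is not the home or refuge of any other group. Let $J\ge1$ target sites be given, with repetitions allowed, each with a prescribed channel other than the refuge of $G$. One can add $O(Js)$ groups of size $M$, including for each target a \emph{copy} of $G$ with the prescribed channel as its refuge, such that in every $k$-stable profile
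\[
0\le\operatorname{count}(\mathrm{copy})-\operatorname{count}(G)\le(2J+2s)K .
\]
Apart from the prescribed channels, the added groups use only the refuge of $G$ and new channels.
\end{lemma}

\begin{proof}
A \emph{repeater} of a group is a group of size $M$ and threshold $M$, at the same or an adjacent site, whose home is the refuge of the first group. Let the two counts be $a$ and $a'$. If nobody else contributes to its load, the repeater has load $a+M-a'$. By (\ref{eq:rules}), $a'<M$ implies $a'\ge a$, and $a'>0$ implies $a'\le a+K$. Thus $a\le a'\le a+K$ in all cases. A group at $o_2$ can have two repeaters, at $o_1$ and $o_3$, since these do not interfere with each other.

Lead a chain of repeaters from $G$ to $o_2$. Then do the following $J$ times. Attach repeaters at $o_1$ and $o_3$ to the current group at $o_2$. From the first, lead a chain to the next target. From the second, return to a new current group at $o_2$. All refuges are new except those of the copies. Each copy is at most $2J+2s$ repeaters from $G$.
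\end{proof}

\begin{theorem}\label{thm:lower}
Every layout satisfies $\kappa(H)\ge\delta(H)-1$. For each integer $k$ with $0\le k<\delta(H)-1$, there is an SCG on $H$ with no $k$-stable profile whose numbers of users and channels are polynomial in the number of sites.
\end{theorem}

\begin{proof}
Let $K<\delta$ and let $S$ attain the maximum in (\ref{eq:delta}). Determinants multiply over components, so we may take $S$ connected. It is not a clique, because $\delta>1$. Hence it contains an induced path $o_1o_2o_3$. We use only the sites of $S$. Put $s=|S|\ge3$, and note that $K<\delta\le\sqrt s$ by Hadamard's inequality.

\emph{Step 1: unreachable thresholds.} The lattice $\mathcal L=B_S\mathbb Z^S$ has covolume $\delta^s>K^s$. Therefore
\[
\Theta=\R^S\setminus(\mathcal L+[0,K]^S)
\]
is non-empty. This is the volume argument of \cite{LSV}. The set $\Theta$ is invariant under $\mathcal L$, and every point is within $\ell_\infty$ distance $s/2$ of $\mathcal L$. Hence every point is also within $s/2$ of $\Theta$.

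Fix a channel $h$. At each $v\in S$ place a \emph{main group} $G_v$ of size $M_0=(4s+7)K$, with home $h$ and a new refuge. We will choose its threshold $\theta_v$ so that $\theta\in\Theta$. Let $z_v$ count all users at site $v$ on channel $h$, including those added below. The loads of the main groups form the vector $\lambda=B_Sz\in\mathcal L$. If each main group has members both at home and away, (\ref{eq:rules}) gives $\theta\in\lambda+[0,K]^S$, a contradiction. So it suffices to prevent any $G_v$ from being entirely at home or entirely away.

\emph{Step 2: detecting the two extremes.} For each $v$, make a copy of $G_v$ at $o_1$ with a new refuge $f_v$, and call its count $a_v$. Add two groups of size $M$, to be fixed later, with home $f_v$ and distinct new refuges:
\begin{itemize}
\item $X_v$ at $o_2$, with threshold $M+M_0/2$ and count $u_v$;
\item $\bar X_v$ at $o_3$, with threshold $M$ and count $\bar u_v$.
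\end{itemize}
Since $o_1$ and $o_3$ are not adjacent, the load of $\bar X_v$ is $2M-u_v-\bar u_v$. By (\ref{eq:rules}),
\begin{equation}\label{eq:comp}
M\le u_v+\bar u_v\le M+K .
\end{equation}
(The first inequality is trivial if $\bar u_v=M$, and the second if $\bar u_v=0$.) The load of $X_v$ is $a_v+2M-u_v-\bar u_v$, so it lies in $[a_v+M-K,\,a_v+M]$.

If $G_v$ is entirely away, then $a_v=M_0$. The load of $X_v$ exceeds its threshold, so $u_v=M$. If $G_v$ is entirely at home, then $a_v\le(2s+2)K<M_0/2-K$, so $u_v=0$. With $\xi_v=M/2-u_v$, we have $|\xi_v|\le M/2$ and
\begin{equation}\label{eq:xi}
\xi_v=\begin{cases}M/2&\text{if $G_v$ is entirely at home},\\-M/2&\text{if $G_v$ is entirely away}.\end{cases}
\end{equation}

\emph{Step 3: feedback.} Let $Z=B_S^{-1}$. By Jacobi's identity, the principal minor of $Z$ on a set $S'$ is $\det B_{S\setminus S'}/\det B_S$. Its absolute value is at most $\delta^{-|S'|}\le1$. The cases $|S'|=1,2$ and the symmetry of $Z$ give $|Z_{xv}|\le\sqrt2$ for all $x,v$.

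Put $T=2s^2$, and let $\Phi$ be $TZ$ with each entry rounded to a nearest integer. Then $|\Phi_{xv}|\le3s^2$ and
\[
B_S\Phi=TI+E,
\]
where each row of $E$ has $\ell_1$ norm at most $s^2/2=T/4$.

For all $x,v\in S$, place $|\Phi_{xv}|$ copies at site $x$, with refuge $h$. They are copies of $\bar X_v$ if $\Phi_{xv}>0$, and of $X_v$ if $\Phi_{xv}<0$. Each source group needs at most $3s^3$ copies. By Lemma \ref{lem:copy} and (\ref{eq:comp}), the count of such a copy is within $(6s^3+2s+1)K$ of $M/2+\sgn(\Phi_{xv})\xi_v$.

Each site holds at most $3s^3$ of these copies, and at most $M_0$ other users on $h$. Put $z^0_x=(M/2)\sum_v|\Phi_{xv}|$. Then
\begin{gather}
\lambda=B_Sz^0+T\xi+E\xi+\eta,\label{eq:load}\\
\|\eta\|_\infty\le Q:=s\bigl(M_0+3s^3(6s^3+2s+1)K\bigr).\nonumber
\end{gather}
The bound $Q$ does not depend on $M$. Take $M=Q$, so that $3TM/8>Q+s+K$. Choose $\theta\in\Theta$ within $\ell_\infty$ distance $s$ of $B_Sz^0$.

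\emph{Step 4: the contradiction.} We have $\|E\xi\|_\infty\le TM/8$. If $G_v$ is entirely at home, (\ref{eq:xi}) and (\ref{eq:load}) give
\[
\lambda_v-\theta_v\ge3TM/8-Q-s>0 .
\]
If $G_v$ is entirely away, they give
\[
\lambda_v-\theta_v\le-3TM/8+Q+s<-K .
\]
Both contradict (\ref{eq:rules}). By Step 1, no profile is $k$-stable. The game has $O(s^5)$ groups and channels, and each group has $O(s^7K)$ members.
\end{proof}

\begin{remark}
Theorems \ref{thm:upper} and \ref{thm:lower} together prove (\ref{eq:main}). Their proofs also place $\kappa(H)+1$ between $\Omega(\gamma_2(B)/\log D)$ and $O(\gamma_2(B)\sqrt{\log D})$. A semidefinite program therefore estimates $\kappa(H)+1$ within a factor $O(\log^{3/2}D)$.
\end{remark}

\subsection{Non-Existence with Three Channels}

The preceding construction uses many channels and large groups. To match Theorem \ref{thm:degree} we need a more economical one.

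Let the channels be $\mathbb Z_3$. A user of \emph{type} $c$ and \emph{level} $\tau$ is a switch with home $c$, refuge $c+1$ and threshold $\tau+1$. If $n$ of its neighbors are on its home channel, then in a $k$-stable profile
\begin{equation}\label{eq:level}
n>\tau\Rightarrow\text{away},\qquad n<\tau-k\Rightarrow\text{at home}.
\end{equation}
Across an edge between types $c$ and $c+1$, the user of type $c+1$ counts the other when the other is away, and there is no influence in the reverse direction. Neighbors of the same type count each other when at home. We encode the state of a user as $+1$ for away and $-1$ for at home.

\begin{lemma}\label{lem:gate}
Let $X$ be a set of $n$ users of type $c$, let $Y$ be a set of users of type $c+1$, and let $F\in\{\pm1\}^{Y\times X}$. One can add edges and at most $2n+4K$ auxiliary users, and choose the levels in $Y$, so that the states $x,y$ satisfy
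\[
|(Fx)_j|>8K\ \Rightarrow\ y_j=\sgn(Fx)_j
\]
in every $k$-stable profile, provided nothing else influences $Y$ or the auxiliary users. The added edges do not influence $X$, and all the levels chosen are $O(n+K)$ in absolute value.
\end{lemma}

\begin{proof}
Let $a$ users of $X$ be away, and put $L=\lceil n/2K\rceil$. For $\ell=1,\dots,L$, add independent sets $A_\ell^1,\dots,A_\ell^4$ of $K$ users each, of types $c+1,c+1,c+2,c$. Join consecutive sets in the list $X,A_\ell^1,\dots,A_\ell^4,Y$ completely. Give $A^1_\ell$ level $2K\ell$, and the other three sets level $k+1/2$.

A user of $A^1_\ell$ sees between $a$ and $a+K$ neighbors on its home channel. If $a>2K\ell$, all of $A^1_\ell$ is away, and then $A^2_\ell,A^3_\ell,A^4_\ell$ are at home. If $a\le2K(\ell-1)$, all of $A^1_\ell$ is at home, and then $A^2_\ell,A^3_\ell,A^4_\ell$ are away. At most one value of $\ell$ is left undecided. The number of away users in $\bigcup_\ell A^4_\ell$ is thus within $K$ of $KL-a/2$.

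Join $j\in Y$ to $i\in X$ when $F_{ji}=1$. The number of neighbors of $j$ on its home channel is then within $K$ of
\[
KL+\tfrac14(F\mathbf 1)_j+\tfrac14(Fx)_j .
\]
Give $j$ level $KL+(F\mathbf 1)_j/4$ and apply (\ref{eq:level}).
\end{proof}

The next lemma says that two layers of such gates can reverse most of a sign vector. It is a version of a standard argument in one-bit compressed sensing \cite{PV}, and is proved in Appendix \ref{app:random}.

\begin{lemma}\label{lem:random}
There are constants $\epsilon>0$ and $\Lambda\in\mathbb N$ such that, for all large $n$, some $F\in\{\pm1\}^{\Lambda n\times n}$ has the following property. Let $x,y,x'$ be sign vectors with
\begin{align*}
|(Fx)_j|>\epsilon\sqrt n&\ \Rightarrow\ y_j=\sgn(Fx)_j,\\
|(F^{\top}y)_i|>\epsilon\sqrt n&\ \Rightarrow\ x'_i=-\sgn(F^{\top}y)_i
\end{align*}
for all $i,j$. Then $x'$ agrees with $x$ in fewer than $n/3$ coordinates.
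\end{lemma}

\begin{theorem}\label{thm:three}
There is a constant $c_0>0$ such that, for all large $\Delta$, some SCG with three channels and maximum degree at most $\Delta$ has no $c_0\sqrt\Delta$-stable profile. The game can be chosen either to have at most $\Delta$ users, or to have user-independent payoff functions.
\end{theorem}

\begin{proof}
Take $F$ from Lemma \ref{lem:random} and $K=\lfloor\epsilon\sqrt n/8\rfloor$. Arrange six layers $X_0,Y_0,X_1,Y_1,X_2,Y_2$ in a cycle, of types $0,1,2,0,1,2$, with $|X_t|=n$ and $|Y_t|=\Lambda n$. Use Lemma \ref{lem:gate} to connect $X_t$ to $Y_t$ with matrix $F$, and $Y_t$ to $X_{t+1}$ with matrix $-F^\top$. The game has $O(n)$ users.

In a $k$-stable profile, the states of $X_t$ and $X_{t+1}$ agree in fewer than $n/3$ coordinates, for each $t\in\mathbb Z_3$. Some coordinate must then change sign in all three steps around the cycle, which is impossible. Taking $n$ to be a small constant times $\Delta$ gives the first version. Appendix \ref{app:common} removes the dependence of the payoffs on the user, keeping the maximum degree $O(n)$.
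\end{proof}

\section{Stability under Geometric Interference}\label{sec:geo}

\subsection{Stability on Unit Ball Layouts}

In a \emph{unit ball layout} the sites are points of $\R^d$, and two sites are adjacent when their distance is at most $1$.

\begin{theorem}\label{thm:disk}
Fix $d\ge2$ and put $\beta=1/2-1/(2d)$. As $\Delta\to\infty$, the maximum of $\kappa(H)$ over unit ball layouts in $\R^d$ with $\Delta(H)\le\Delta$ is $O(\Delta^\beta\log^{3/2}\Delta)$ and $\Omega(\Delta^\beta/\log\Delta)$.
\end{theorem}

\begin{proof}
Partition space into cubes of diameter $1$. Each cube holds at most $\Delta+1$ sites, and each unit ball meets $O(1)$ cubes. Applying (F4) separately in each cube gives $\herdisc B=O(\Delta^\beta)$. By (F3), $\delta=O(\Delta^\beta)$, and Theorem \ref{thm:upper} gives the upper bound.

For the lower bound, take $n=\lfloor\Delta/2\rfloor$ points with half-space discrepancy $\Omega(n^\beta)$. Their incidence matrix has $O(n^d)$ distinct rows. By (F3), it has an $\ell\times\ell$ submatrix $A'$, $\ell\le n$, with $|\det A'|^{1/\ell}=\Omega(n^\beta/\log n)$. After shrinking the point set enough, each of the $\ell$ half-spaces can be replaced by a unit ball that contains the same points.

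Take the $\ell$ points and the $\ell$ centers as sites. Then $A'$ is a submatrix of $B$, so $|\det A'|$ is at most the product of the $\ell$ largest singular values of $B$. Lemma \ref{lem:eig}, with all weights equal to $1$, gives
\[
|\det A'|\le(6\delta\ell)^\ell/\ell!\le(6e\delta)^\ell .
\]
Now apply Theorem \ref{thm:lower}.
\end{proof}

\subsection{Stability under Path Loss}

Let user $j$ have a transmitter at $t_j\in\R^d$, a receiver at $y_j\in\R^d$, and power $0<P_j\le P_{\max}$. For a path-loss exponent $\alpha>0$, set
\[
w_{ij}=P_j\,|y_i-t_j|^{-\alpha}\qquad(i\ne j).
\]
These weights need not be symmetric. The payoffs may be any continuous non-increasing functions of the received interference, for example Shannon rates with user- and channel-specific bandwidth and noise.

\begin{theorem}\label{thm:pathloss}
Suppose that $\rho=\min_{i\ne j}|y_i-t_j|>0$. Then the game has a $C_{\alpha,d}P_{\max}\rho^{-\alpha}$-stable profile, where $C_{\alpha,d}$ depends only on $\alpha$ and $d$. If all powers are equal, this margin is $C_{\alpha,d}\max_{i,j}w_{ij}$.
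\end{theorem}

\begin{proof}
We factor $W$ by a multipole expansion, in the manner of \cite{GR}. By scaling, assume $P_{\max}=1$ and $\rho=11\sqrt d$. Consider half-open dyadic cubes $Q$ of side $2^s$, $s\ge0$, with centers $c_Q$. Call $Q$ \emph{far} from $y$ if $|y-c_Q|\ge10\sqrt d\,2^s$.

For $j\ne i$, the unit cube containing $t_j$ is far from $y_i$, while its large ancestors are not. So $t_j$ lies in exactly one maximal cube far from $y_i$. The parent of a maximal far cube is not far. Hence, for each $i$, there are only $O_d(1)$ maximal far cubes of each size.

Let $Q$ be far from $y$, and put $q=y-c_Q$. Consider
\[
\varphi(\zeta)=\Bigl(\sum_{l=1}^d(q_l-2^s\zeta_l)^2\Bigr)^{-\alpha/2}
\]
for complex $\zeta$ with all $|\zeta_l|\le2$. Since $|2^s\zeta|\le|q|/5$, the sum is within $\frac{11}{25}|q|^2$ of $|q|^2$. Thus $\varphi$ is holomorphic and $|\varphi|\le2^{-\alpha s}$. By Cauchy's estimate, its Taylor coefficients satisfy $|a_\nu(y,Q)|\le2^{-\alpha s}2^{-|\nu|}$ for each multi-index $\nu$. Define
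\[
V_{(Q,\nu),j}=2^{-\alpha s/2}P_j\,\mathbf 1[t_j\in Q]\,\bigl((t_j-c_Q)/2^s\bigr)^\nu .
\]
Put $U_{i,(Q,\nu)}=2^{\alpha s/2}a_\nu(y_i,Q)$ if $Q$ is a maximal cube far from $y_i$, and $0$ otherwise.

Every row of $U$ and every column of $V$ has $\ell_1$ norm at most $O_d(1)\sum_{s\ge0}2^{-\alpha s/2}$. Also $(UV)_{ij}=w_{ij}$ for $i\ne j$, and $0\le(UV)_{ii}\le1$. The series converge absolutely. We can therefore keep finitely many indices $(Q,\nu)$ so that each row of $W-UV$ has $\ell_1$ norm at most $2$. After rescaling $U$ and $V$, Lemmas \ref{lem:mask}(a) and \ref{lem:round} give the result.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorems \ref{thm:disk} and \ref{thm:pathloss} show that the choice of interference model matters. Suppose equal-power transmitters are on the ground and receivers are at a fixed height. Under path loss, the required margin stays bounded however dense the network becomes. With a sharp interference range, the worst-case margin grows polynomially with the number of sites in range. The unit in Theorem \ref{thm:pathloss} is the strongest interference anywhere in the network, so the result is most useful when many interferers have comparable strength.

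The lower bound in Theorem \ref{thm:lower} uses many users per site, many channels and user-specific payoffs. It describes what a layout can guarantee before these are known. It does not decide which graphs have an exact NE when there is only one user per vertex. Likewise, $\Delta$ in Theorem \ref{thm:disk} counts sites rather than users.

Two questions remain. We do not know how much of the logarithmic gap in (\ref{eq:main}) is necessary. Also, the upper bounds rest on a fixed point theorem, and we do not show that a decentralized update rule reaches the profiles they provide.

\section{Conclusion}\label{sec:concl}

We measured the failure of pure equilibrium in spatial congestion games by the number of extra interferers needed to restore stability. For every layout, with unrestricted numbers of users and channels, a normalized determinant determines this number up to an additive one and a factor polylogarithmic in the degree. In terms of a user's degree $\Delta$, the worst case jumps from zero with two channels to order $\sqrt\Delta$ with three. Under path loss with equal powers, it is at most a constant multiple of the strongest single interference.

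\appendices

\section{Proof of Lemma \ref{lem:KL}}\label{app:KL}

The argument is that of \cite{KL}. We use induction on $q$, in all dimensions at once. The case $q=0$ is clear. Let $v=v_q$ and $P^\pm=P\pm3v$. Define a probability measure $Q$ on $\R^n\times\{0,1\}$ by placing $\frac12\max(P^+,P^-)$ at height $0$ and $\frac12\min(P^+,P^-)$ at height $1$. Its mean is $(\mu,\beta)$, where
\[
\beta=\tfrac12\bigl(1-\tv(P,P+6v)\bigr)\ge\tfrac13 .
\]
Sorting two pairs of numbers does not increase their $\ell_1$ distance. Applied to densities, this gives $\tv(Q,Q+(u,0))\le\tv(P,P+u)$ for all $u$.

By induction there are signs such that $(\mu+\sum_{j<q}\varepsilon_jv_j,\beta)$ is a convex combination of points of $\supp Q$. The points at height $1$ have total weight $\beta$. For a point $(x,0)\in\supp Q$, at least one of $x\pm3v$ lies in $\supp P$. For a point $(x,1)$, both do.

Move the points at height $0$ into $\supp P$. This changes the mean by $av$, with $|a|\le3(1-\beta)\le2$. Splitting the points at height $1$ between their two choices adds $bv$ for any desired $b\in[-1,1]$. Choose $b$ so that $a+b=\pm1$. \hfill$\square$

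\section{Proof of Lemma \ref{lem:random}}\label{app:random}

Let $\epsilon=1/1600$, and choose the entries of $F$ independently and uniformly. Fix a sign vector $x$ and a set $I$ of at least $n/3$ coordinates. For row $j$ put
\begin{gather*}
S_j=\frac{(Fx)_j}{\sqrt n},\qquad T_j=\frac1{\sqrt n}\sum_{i\in I}F_{ji}x_i,\\
Z_j=\sgn(S_j)T_j-2|T_j|\,\mathbf 1[|S_j|\le\epsilon].
\end{gather*}
Since $\mathbb ES_j^2=1$ and $\mathbb ES_j^4\le3$, H\"older's inequality gives $\mathbb E|S_j|\ge1/\sqrt3$. By symmetry among the coordinates,
\[
\mathbb E[\sgn(S_j)T_j]=\frac{|I|}n\,\mathbb E|S_j|>0.19 .
\]
For large $n$, the central limit theorem gives $\Pr(|S_j|\le\epsilon)\le\epsilon$. By Cauchy--Schwarz, $\mathbb EZ_j>0.19-2\sqrt\epsilon=0.14$.

The $Z_j$ are independent. They are sub-Gaussian with an absolute constant, because $|Z_j|\le3|T_j|$. Their average is therefore below $0.1$ with probability at most $e^{-c\Lambda n}$, for an absolute $c>0$. There are at most $4^n$ pairs $(x,I)$. For a large constant $\Lambda$, some $F$ thus has average at least $0.1$ for every pair.

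Fix this $F$, and let $x,y,x'$ be as in the lemma. Suppose that $I=\{i:x_i'=x_i\}$ has at least $n/3$ elements. Since $y_jT_j\ge Z_j$,
\[
\sum_{i\in I}x_i(F^\top y)_i=\sqrt n\sum_jy_jT_j\ge0.1\,n^{3/2}.
\]
But the condition on $x'$ gives $x_i(F^\top y)_i\le\epsilon\sqrt n$ for each $i\in I$, a contradiction. \hfill$\square$

\section{Counter-Example with User-Independent Payoffs}\label{app:common}

Start with the game in the proof of Theorem \ref{thm:three}, which has $N=O(n)$ users. Choose an integer $L=O(n)$ larger than $N+k+2$ and than $|\tau|+1$ for every level $\tau$. Give all users the payoffs $g_r(m+1)=-b_r(m)$, with costs $b_r$ defined as follows for $r\in\{0,1,2\}$.
\begin{itemize}
\item For $0\le m\le k+1$, $b_r(m)=r$.
\item For $k+1<m\le L$, $b_r(m)=3$.
\item For $c\in\{0,1,2\}$ and $(4c+1)L<m\le(4c+5)L$, channel $c$ costs $4c+4$ if $m\le(4c+3)L$, and $4c+6$ otherwise. Channel $c+1$ costs $4c+5$, and channel $c+2$ costs $4c+7$ (channel indices are modulo $3$).
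\item For $m>13L$, $b_r(m)=16$.
\end{itemize}
These costs are non-decreasing.

An \emph{$r$-anchor} is the root of a tree that has $k+2$ children that are $r'$-anchors, for each $r'<r$. It has one further neighbor, its parent. We claim, by induction on $r$, that it uses channel $r$ in every $k$-stable profile. Its children make every lower channel cost at least $3$, and every higher channel costs more than $r$. At most its parent is on channel $r$, so this channel costs $r$ even with $k$ extra interferers. The claim follows.

To an original user of type $c$ and level $\tau$, attach $(4c+3)L-\lfloor\tau\rfloor$ private $r$-anchors for each $r$. On every channel, its number of interferers then lies in the interval for $c$ above, with or without the extra $k$. It never uses channel $c+2$. Let $m$ of its original neighbors be on channel $c$. It can be stable at home only if $m\le\lfloor\tau\rfloor$, and stable away only if $m+k\ge\lfloor\tau\rfloor+1$.

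Thus (\ref{eq:level}) still holds, and the proof of Theorem \ref{thm:three} applies unchanged. All degrees are $O(n)$. \hfill$\square$

\end{document}
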